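# How Much Finer Must a MmWave Codebook Be? Sharp Monotonicity Thresholds in Multipath Channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that learn which millimeter-wave (mmWave) codebook to sweep can exploit the assumption that a codebook of narrower beams never returns a lower received signal strength (RSS). We ask when this assumption is physically true for codebooks generated by switching antennas off. Consider a coarse codebook with $n$ active antennas, a fine codebook with $N$, and all channels with at most $L$ paths. We show that there is a sharp threshold in $N/n$, and that its order depends on which antennas are switched off. It is $(4+o(1))L^2$ when they are removed from both ends of the array. It is $(\frac14+o(1))L^4$ when they are removed from one end and the beams are oversampled at least twice. We also give explicit sufficient ratios for every $L$, and show that a beam sweep always captures a fraction $1/(6L^2)$ of the matched-filter gain, which is order-optimal. No angular separation between the paths is assumed.

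**CCS CONCEPTS:** • Networks → Mobile networks; • Mathematics of computing → Approximation.

**KEYWORDS:** millimeter-wave, multi-resolution codebook, multipath, structured bandit, exponential sums

## 1 INTRODUCTION

A mmWave transmitter finds its beam by sweeping a codebook and keeping the strongest beam. Narrow beams offer more gain but take longer to sweep. Zhang, Basu, Shakkottai and Heath [1] treat the choice among codebooks of different resolutions as a multi-armed bandit problem, and they generate these codebooks by varying the number of active antennas.

Their Assumption 2 states that, in every time slot, the best beam of a finer codebook is at least as strong as the best beam of a coarser one. Their constrained Thompson Sampling algorithm (CWMTS) enforces the resulting order of the mean rates as a hard constraint.

The assumption reflects the behavior of a single path, whose beamforming gain grows with the number of antennas. With several paths, interference can concentrate the field on part of the array, and a small subarray may then beat every beam of the full array. Since mmWave channels have few paths, it is natural to ask: *how much finer must a codebook be in order never to lose on a channel with $L$ paths?*

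**Our results are the following.**

(1) **Centered subarrays.** If the $n$ active antennas lie in the middle of the $N$, then $N/n\ge 4L^2+2$ suffices. For large $L$, every ratio in $(1,(4-\epsilon)L^2]$ fails.

(2) **Edge subarrays.** If they lie at one end, then $N/n\ge4L^4+4L^2$ suffices. For oversampled codebooks the exact threshold is $(\frac14+o(1))L^4$. The two placements have identical beam patterns, so the gap between $L^2$ and $L^4$ cannot be seen from the patterns.

(3) **Related guarantees.** The worst-case loss of a beam sweep relative to matched filtering has order $L^2$. If the path phases are independent and uniform, $N/n\ge4L+2$ already orders the ergodic Shannon rates, for any placement.

## 2 SYSTEM MODEL

We consider a uniform linear array whose antennas are indexed by integers. A narrowband channel with at most $L$ paths is a sequence

$$h_m=\sum_{l=1}^L a_le^{im\theta_l},\qquad a_l\in\mathbb C,\quad\theta_l\in\mathbb R. \tag{1}$$

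A fixed receive beam is absorbed into the gains $a_l$. We write $\mathcal H_L$ for the set of these sequences.

A *block* $\mathcal A$ is a set of consecutive active antennas. Let $\Omega_S$ be the set of $S$-th roots of unity, and let the integer $\sigma\ge1$ be the oversampling factor. The codebook of $\mathcal A$ has one beam for each $z\in\Omega_{\sigma|\mathcal A|}$, with weights $z^m/\sqrt{|\mathcal A|}$ for $m\in\mathcal A$. The case $\sigma=1$ is the DFT codebook. A noiseless sweep returns

$$\mathrm{rss}(h,\mathcal A)=\frac1{|\mathcal A|}\max_{z\in\Omega_{\sigma|\mathcal A|}}\Big|\sum_{m\in\mathcal A}h_mz^m\Big|^2. \tag{2}$$

**Remark 1.** *All beams have the same total power. The peak gain is therefore inversely proportional to the beamwidth, as in [1, Remark 5]. Fixed power per antenna is discussed in Section 4.4.1.*

## 3 PROBLEM STATEMENT

### 3.1 Monotone pairs of codebooks

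The fine codebook uses $\mathcal B=\{0,\dots,N-1\}$. The coarse codebook uses $\mathcal A=\{a,\dots,a+n-1\}\subset\mathcal B$, and $q=N/n>1$ is the *resolution ratio*. The pair is *centered* if $a=\lfloor (N-n)/2\rfloor$, and is an *edge* pair if $a=0$. Define

$$\Gamma_L=\sup\frac{\mathrm{rss}(h,\mathcal A)}{\mathrm{rss}(h,\mathcal B)}, \tag{3}$$

where the supremum is over all $h\in\mathcal H_L$ that do not vanish identically on $\mathcal B$.

**Definition 2.** *The pair is $L$-monotone if $\Gamma_L\le1$.*

Our objective is to determine the ratios $q$ for which a pair is $L$-monotone.

### 3.2 Connection to codebook selection

An RSS-MCS table maps the RSS to a data rate through a nonconstant, nondecreasing step function. The monotone constraint of CWMTS requires the mean of this rate to be nondecreasing in the resolution.

**Remark 3.** *This constraint is correct for every channel distribution on $\mathcal H_L$ if and only if consecutive codebooks form $L$-monotone pairs. Sufficiency is immediate. For necessity, scale a violating channel so that a step of the table lies strictly between its two RSS values, and put all the probability on that channel. The violating parameters also form an open set. Hence, if a pair is not $L$-monotone, Assumption 2 of [1] fails with positive probability whenever the gains and angles have full support.*

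## 4 THRESHOLDS AND MONOTONICITY GUARANTEES

We first evaluate $\Gamma_L$ for centered pairs by a rank argument. We then treat edge pairs, which need a polynomial that annihilates the channel. Finally, we deduce the thresholds and discuss ergodic rates.

### 4.1 Notations

Write $F(z)=\sum_{m=0}^{N-1}h_mz^m$. For an integer $S\ge N$, let $\mathbb E_z$ denote the average over $z\in\Omega_S$, and let $\|F\|_\Omega=\max_{\Omega_S}|F|$. Unless stated otherwise $S=\sigma N$, so that $\|F\|_\Omega^2=N\,\mathrm{rss}(h,\mathcal B)$. The symbols $\int$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, when no variable is shown, refer to normalized arc length on the unit circle. Asymptotic statements hold along every sequence of parameters that satisfies the stated limits.

Fix a coarse beam $\zeta$ and put $y_s=\sum_{m\in\mathcal A}h_{m+s}\zeta^m$. Then $y\in\mathcal H_L$, and the RSS of this beam is $|y_0|^2/n$. Since $h_j=\mathbb E_zF(z)z^{-j}$ for $j\in\mathcal B$, we have

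$$y_s=\mathbb E_z\,Y(z)z^{-s}\quad\text{whenever }\mathcal A+s\subset\mathcal B, \tag{4}$$

where $Y(z)=F(z)\sum_{m\in\mathcal A}(\zeta/z)^m$ satisfies $\|Y\|_\Omega\le n\|F\|_\Omega$.

### 4.2 Centered subarrays

**Theorem 4.** *Every centered pair satisfies*

$$\Gamma_L\le\frac{4L^2q}{(q-1)^2}. \tag{5}$$

*If $L\to\infty$ and $q/L\to\infty$, then $\Gamma_L=(4+o(1))L^2/q$.*

*Proof.* **Upper bound.** The matrix $T=(y_{j-k})_{0\le j,k\le a}$ has trace $(a+1)y_0$. Its rank is at most $L$, since each path contributes a matrix of rank one. Identifying vectors with polynomials, (4) gives

$$u^*Tv=\mathbb E_z\,Y(z)\overline{u(z)}v(z).$$

By Cauchy–Schwarz and Parseval's identity on $\Omega_S$, the operator norm of $T$ is at most $n\|F\|_\Omega$. Hence $(a+1)|y_0|\le Ln\|F\|_\Omega$. Since $a+1\ge(N-n)/2$, (5) follows.

**Lower bound.** Shift the indices so that $\mathcal B\subset[-N/2,N/2]$ and $\mathcal A\subset[-n,n]$. Fix $\epsilon\in(0,1)$. Choose a smooth $\chi$ with support in $(-\frac12,\frac12)$ such that $0\le\chi\le1$ and $\int\chi(v)\,dv\ge1-\epsilon$. With $D=\lceil(1+\epsilon)N/2\rceil$, put

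$$h_m=\sum_{l\in\mathbb Z}\chi(l/L)e^{2\pi ilm/D},\qquad g(x)=\int_{\mathbb R}\chi(v/L)e^{2\pi ivx/D}\,dv.$$

Then $h\in\mathcal H_L$, and two integrations by parts give $|g(x)|\le C_\epsilon D^2/(Lx^2)$. Once $L\le D$, Poisson summation gives

$$h_m=\sum_{k\in\mathbb Z}g(m-kD),\qquad \sum_{m\in\mathbb Z}g(m)e^{-2\pi im\xi}=D\sum_{j\in\mathbb Z}\chi\Big(\frac{D(\xi+j)}L\Big)\in[0,D].$$

The difference between $F(e^{-2\pi i\xi})$ and the second series involves only values $g(x)$ at integers with $|x|\ge\epsilon N/2$. Each occurs at most three times, because $N<2D$. The difference is therefore $O_\epsilon(D/L)$, uniformly in $\xi$, and so

$$\mathrm{rss}(h,\mathcal B)\le(1+o(1))D^2/N.$$

For $m\in\mathcal A$, all the phases in $h_m$ are at most $2\pi L/q=o(1)$ in absolute value. The beam $z=1$ thus gives $\mathrm{rss}(h,\mathcal A)\ge nL^2(1-\epsilon-o(1))^2$. Divide the two bounds and let $\epsilon\to0$. ∎

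### 4.3 Edge subarrays

At the edge, the coarse block can slide in only one direction, so the matrix $T$ is unavailable. We use the following auxiliary lemma instead.

**Lemma 5.** *Let $z_1,\dots,z_L$ lie on the unit circle, with repetitions allowed, and let $d\ge L^2$. Let $P$ minimize $\|P\|_2$ among the polynomials of degree at most $d$ that are divisible by $\prod_l(z-z_l)$ and satisfy $P(0)=1$. Put $M=\|P\|_2^2$ and $p=P/\sqrt M=\sum_kp_kz^k$. Then*

$$\text{(a) } M-1\le\frac{L^2}{d+1-L^2},\qquad\text{(b) }\sum_kk|p_k|^2=\frac L2,\qquad\text{(c) }\big\||p|-1\big\|_2\le3\sqrt{L/d}.$$

*Proof.* See Appendix A. ∎

We always take $z_l=e^{-i\theta_l}$. Note that $\|1-P\|_2^2=M-1$, and that every polynomial $V=\sum_kV_kz^k$ satisfies

$$\sum_k\overline{V_k}\,h_{m+k}=\sum_la_le^{im\theta_l}\,\overline{V(z_l)}. \tag{6}$$

We first compare a sweep with the matched filter, whose gain is $\sum_{m\in\mathcal B}|h_m|^2$.

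**Theorem 6.** *For every $h\in\mathcal H_L$ and every $S\ge N$,*

$$\sum_{m=0}^{N-1}|h_m|^2\le\frac{6L^2}N\|F\|_\Omega^2. \tag{7}$$

*The order $L^2$ cannot be improved.*

*Proof.* If $N\le6L^2$, then (7) follows from Parseval's identity. Otherwise take $d=\lfloor N/2\rfloor$, so that $M-1\le3L^2/N$. By (6),

$$h_m=\mathbb E_z\,F(z)\overline{(1-P(z))}\,z^{-m},\qquad0\le m<N-d.$$

Bessel's inequality bounds the energy of these $\lceil N/2\rceil$ entries by $(M-1)\|F\|_\Omega^2$. Reversing the array gives the same bound for the last $\lceil N/2\rceil$ entries, which proves (7). Optimality is shown at the end of Appendix C. ∎

**Theorem 7.** *Every edge pair with $q>2L^2$ satisfies*

$$\Gamma_L\le\frac{4L^4q}{(q-2L^2)^2}. \tag{8}$$

*If $\sigma\ge2$, $L\to\infty$ and $q/L^2\to\infty$, then $\Gamma_L=(\frac14+o(1))L^4/q$.*

*Proof.* Take $d=\lfloor(N-n)/2\rfloor$. Then

$$d+1-L^2\ge\tfrac12(N-n+1-2L^2)\ge\tfrac n2(q-2L^2)>0.$$

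The polynomial $V=(1-P)^2$ has degree at most $N-n$ and equals $1$ at each $z_l$. Applying (6) to $y$ and then using (4), we get

$$|y_0|=\big|\mathbb E_z\,Y(z)\overline{V(z)}\big|\le n\|F\|_\Omega\,\mathbb E_z|1-P(z)|^2=n\|F\|_\Omega(M-1).$$

Thus $\Gamma_L\le nN(M-1)^2$, and Lemma 5(a) gives (8).

The asymptotic upper bound improves (8) by a factor of 16 and needs a different argument, which is given in Appendix B. The matching channel is constructed in Appendix C. ∎

### 4.4 Sharp thresholds

We can now answer the question of Section 3.

**Theorem 8.** *For every $L$, a centered pair is $L$-monotone if $q\ge4L^2+2$, and an edge pair is $L$-monotone if $q\ge4L^4+4L^2$. Moreover, for every $\epsilon\in(0,\frac14)$ there is an $L_0$ such that the following hold for all $L\ge L_0$ and all $n<N$:*

1. *A centered pair is not $L$-monotone if $q\le(4-\epsilon)L^2$.*
2. *An edge pair with $\sigma\ge2$ is $L$-monotone if $q\ge(\frac14+\epsilon)L^4$, and is not $L$-monotone if $q\le(\frac14-\epsilon)L^4$.*

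*Proof.* The positive statements follow directly from Theorems 4 and 7. Suppose that a negative statement fails along a sequence with $L\to\infty$. After passing to a subsequence, either $q\to\infty$ or $q$ is bounded.

Suppose that $q\to\infty$. In the centered case let $L'=\lceil(q/(4-\epsilon))^{1/2}\rceil\le L$. Theorem 4 gives

$$\Gamma_L\ge\Gamma_{L'}\to\frac4{4-\epsilon}>1,$$

which is a contradiction. In the edge case, use $L'=\lceil(q/(\frac14-\epsilon))^{1/4}\rceil$ and Theorem 7 in the same way.

Suppose instead that $q\le Q$. Let $c$ be the midpoint of $\mathcal A$ and take

$$h_m=\cos^{2k}\frac{\pi(m-c)}{2N},$$

which belongs to $\mathcal H_{2k+1}$. Since $h\ge0$, the beam $z=1$ is the best in both codebooks. Let $\alpha$ be the average of $h$ on $\mathcal A$, and let $\beta$ be its maximum on $\mathcal B\setminus\mathcal A$. The coarse codebook wins strictly if $1+(q-1)\beta/\alpha<\sqrt q$, that is, if $\beta/\alpha<1/(1+\sqrt q)$.

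At least a third of $\mathcal A$ lies within $n/4$ of $c$, while $\mathcal B\setminus\mathcal A$ lies at distance more than $n/2$. Hence

$$\frac\beta\alpha\le3\left(\frac{\cos(\pi/(4q))}{\cos(\pi/(8q))}\right)^{2k}.$$

This tends to zero as $k\to\infty$, uniformly for $q\in[1,Q]$. A number of paths depending only on $Q$ therefore violates monotonicity, which is again a contradiction. ∎

**Remark 9.** *No placement has a threshold of smaller order than $L^2$. Let $k=\lceil L/2\rceil$ and $q\ge2k$, and take the Fejér kernel*

$$h_m=\sum_{|l|<k}(1-|l|/k)\,e^{2\pi il(m-c)/N}.$$

*It is nonnegative, sums to $N$ over $\mathcal B$, and is at least $k\cos(\pi k/q)$ on $\mathcal A$. Hence $\Gamma_L\ge(k^2/q)\cos^2(\pi k/q)$ for every placement.*

#### 4.4.1 Discussion of the power constraint

If every active antenna radiates a fixed power, (2) is multiplied by $|\mathcal A|$ and $\Gamma_L$ is divided by $q$. By (5) and (8), monotonicity then holds for $q\ge2L+1$ in the centered case and for $q\ge4L^2$ in the edge case. We do not claim sharp thresholds in this model.

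### 4.5 Ergodic rates

A much smaller ratio suffices if only the Shannon rates need to be ordered.

**Theorem 10.** *Let $h\in\mathcal H_L$ be random, with a law that is invariant under shifts of the antenna index. This holds, for example, if the path phases are i.i.d. uniform and independent of the amplitudes and angles. If $q\ge4L+2$, then for every placement and every nonnegative, nondecreasing, concave function $u$,*

$$\mathbb E\,u(\mathrm{rss}(h,\mathcal A))\le\mathbb E\,u(\mathrm{rss}(h,\mathcal B)).$$

*Proof.* Choose integers $b,b'$ with $b+b'=N-n+2$ and $|b-b'|\le1$. For $0\le m<n$, consider the matrix $(h_{m+j+k})$ with $0\le j<b$ and $0\le k<b'$. As in Theorem 4, it has rank at most $L$ and operator norm at most $\|F\|_\Omega$. Its squared Frobenius norm is therefore at most $LN\,\mathrm{rss}(h,\mathcal B)$.

Let $\mathcal A_s=\{s,\dots,s+n-1\}$. By Cauchy–Schwarz, $\mathrm{rss}(h,\mathcal A_s)\le\sum_{m<n}|h_{m+s}|^2$. Summing the Frobenius bounds over $m$ gives

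$$\frac1{bb'}\sum_{j,k}\mathrm{rss}(h,\mathcal A_{j+k})\le\frac{4Lq}{(q-1)^2}\,\mathrm{rss}(h,\mathcal B)\le\mathrm{rss}(h,\mathcal B).$$

Apply $u$, use Jensen's inequality, and take expectations. Each $\mathrm{rss}(h,\mathcal A_s)$ has the same law as $\mathrm{rss}(h,\mathcal A)$. ∎

## 5 EVALUATION RESULTS

We illustrate the results with $N=12$, the array size used in [1]. The table lists $\mathrm{rss}(h,\mathcal A)/\mathrm{rss}(h,\mathcal B)$ in dB, so a positive entry is a violation. The entries are calculated from (2), not measured. All three channels are nonnegative on $\mathcal B$, so the beam $z=1$ is optimal for every $\sigma$.

| $h_m$ | Paths | Placement | $n=1$ | $n=2$ | $n=4$ | $n=6$ | $n=8$ |
|---|---|---|---|---|---|---|---|
| $\sin(\pi m/11)$ | 2 | centered | −6.14 | −3.13 | −0.48 | 0.67 | 1.03 |
| $1+\cos(\pi m/9)$ | 3 | edge | −3.44 | −0.56 | 1.67 | 2.04 | 1.46 |
| $(8-m)(9-m)$ | 3 (limit) | edge | 0.05 | 2.04 | 2.90 | 2.43 | 1.48 |

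Two paths already defeat a doubling of the resolution. With three paths, a single edge antenna can beat the entire 12-antenna codebook.

The last channel, like those of Appendix C, is a limit of closely spaced paths that nearly cancel. Our worst-case results do not say how often such channels occur. The extremal channels for centered pairs need no such degeneracy, since their paths are resolvable and have bounded positive gains.

## 6 RELATED WORK

**(1) Structured beam and codebook learning.** The monotonicity assumption and the codebook family come from [1], whose constrained algorithm builds on [2]. Dynamic beam zooming [3] assumes a related monotone structure along a beam hierarchy, and observes that strong multipath can break it. We know of no earlier threshold for such an assumption.

**(2) Multi-resolution codebooks.** Beam widening by deactivation and by subarrays is studied in [4, 5], where codebooks are designed through their beam patterns. Mo et al. [6] ask whether the index of the best beam survives antenna deactivation in a single-path channel. We compare the strengths of the best beams over all $L$-path channels, and these are not determined by the patterns.

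**(3) Inequalities for exponential sums.** The closest mathematical work bounds an $L$-term sum $f$ on $[0,1]$ by its integral norms. At the midpoint, $|f|\le\sqrt{2L}\,\|f\|_{L^2}$ [7]. At an endpoint, Kós [8] obtained the factor $2L$, improving on Halász, and Denisov reduced it to $\pi L/2$ (see [9]). The use of annihilating polynomials of small norm comes from this line of work.

Lemma 5(a) is a discrete form of the endpoint bound suggested by Erdélyi [9]. We use it as a tool, claim no priority for it, and include a proof to keep the paper self-contained. Our theorems bound $f$ by the peak of its Fourier transform, which is smaller than both its $L^1$ and $L^2$ norms, so the inequalities above do not imply them. Even when combined with Theorem 6, the midpoint bound gives only order $L^3$ for the centered threshold.

**(4) Fourier-sparse signals without a frequency gap.** Chen et al. [10] showed that the energy of such signals lies in a few bands of width polynomial in $L$. Zhang [11] recently proved optimal extrapolation bounds. As described there, Cai, Chen and Shao then reduced the total bandwidth to $\tilde O(L^2)$. For a continuum of beams, this gives the order in Theorem 6 up to logarithmic factors. Theorem 6 has no such factors and holds on the critically sampled grid.

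**(5) Classical tools.** The low rank of the matrices in Section 4 goes back to Prony and Kronecker. We also use the Szegő recursion and the Christoffel–Darboux formula [12], and the Littlewood–Paley identity [13]. Obtaining polynomials from colliding frequencies is standard [9, 10].

## 7 CONCLUSIONS

We have determined how much finer an antenna on/off codebook must be to dominate a coarser one on all $L$-path channels. The threshold is asymptotic to $4L^2$ for centered subarrays and, with oversampling, to $L^4/4$ for edge subarrays. Switching antennas off from both ends thus gives a much stronger guarantee with the same beam patterns. For closely spaced resolutions, a monotone constraint in a learning algorithm must be justified by the channel statistics, because sparsity alone does not imply it. Exact thresholds for small $L$, and the edge constant for $\sigma=1$, remain open.

## A PROOF OF LEMMA 5

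Let $W=\prod_l(z-z_l)$, and let $\mathcal S_d$ be the space of multiples of $W$ of degree at most $d$. By minimality, $P$ is orthogonal to $z\mathcal S_{d-1}$, the set of members of $\mathcal S_d$ that vanish at $0$.

The reversal $V^*(z)=z^d\,\overline{V(1/\bar z)}$ is an antilinear isometry of $\mathcal S_d$ that exchanges $\mathcal S_{d-1}$ and $z\mathcal S_{d-1}$. We therefore have the orthogonal decompositions

$$\mathcal S_d=z\mathcal S_{d-1}\oplus\mathbb CP=\mathcal S_{d-1}\oplus\mathbb CP^*. \tag{9}$$

**Parts (b) and (c).** Let $\kappa(z)=\sum_j|\phi_j(z)|^2$, where $(\phi_j)$ is an orthonormal basis of $\mathcal S_{d-1}$. On the circle $0\le\kappa\le d$, and $\int\kappa=d-L$. By (9),

$$|z|^2\kappa+|p|^2=\kappa+|p^*|^2\quad\text{on }\mathbb C.$$

For $|z|=1$ we have $|p^*(rz)|=r^d|p(z/r)|$. Differentiating radially at $r=1$ gives

$$\kappa=d|p|^2-2\,\mathrm{Re}(zp'\bar p)\quad\text{on the circle.}$$

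Integrating this identity proves (b).

Put $E=zp'/d$ and $v=1-\kappa/d\in[0,1]$. The identity becomes $|p-E|^2=1-v+|E|^2$. Hence $1-v\le|p-E|\le1+|E|$, and so $\big||p|-1\big|\le v+2|E|$. Now $\|v\|_2^2\le\int v=L/d$, and (b) gives $\|E\|_2^2\le L/(2d)$. This proves (c).

**Part (a).** The minimum $M$ is a smooth function of $(z_1,\dots,z_L)$, since it is the reciprocal of a diagonal entry of an inverse Gram matrix. Let $\bar M_d$ be its maximum, and fix a maximizing configuration. Put

$$\gamma_l=\Big\langle\frac{zP}{z-z_l},P\Big\rangle.$$

Since $\mathrm{Re}\,\frac z{z-z_l}=\frac12$ on the circle, $\mathrm{Re}\,\gamma_l=M/2$.

Move $z_l$ to $z_le^{it}$. The polynomial $P_t=P\cdot(1-e^{-it}z/z_l)/(1-z/z_l)$ is admissible for the new configuration. Thus $\|P_t\|_2^2\ge M(t)$, with equality at $t=0$. The two derivatives at $0$ must agree, so $2\,\mathrm{Im}\,\gamma_l=M'(0)=0$. Hence $\gamma_l=M/2$.

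We have $(P/W)(z_l)\ne0$. Otherwise $zP/(z-z_l)$ would lie in $z\mathcal S_{d-1}$, and $\gamma_l$ would be zero. Since $|P^*|=|P|$ on the circle, there is a unimodular $\omega_l$ for which $(P^*-\omega_lP)/W$ vanishes at $z_l$. Then $z(P^*-\omega_lP)/(z-z_l)\in z\mathcal S_{d-1}$. Writing $R=zP^*$, we obtain

$$\Big\langle\frac R{z-z_l},P\Big\rangle=\frac{\omega_lM}2. \tag{10}$$

Let $c=\langle R,P\rangle=\sum_{k=1}^d\overline{P_{d+1-k}P_k}$. The symmetry $k\leftrightarrow d+1-k$ gives $\langle zR',P\rangle=(d+1)c/2$. Consider

$$X=zR'-(d+1)R-\sum_l\frac{z_lR}{z-z_l}.$$

This polynomial has degree at most $d$ and vanishes at $0$. It equals $zW(R/W)'+(L-d-1)R$, so it is divisible by $W$. Hence $\langle X,P\rangle=0$, and (10) yields

$$|c|=\frac M{d+1}\Big|\sum_lz_l\omega_l\Big|\le\frac{LM}{d+1}.$$

The admissible polynomials of degree at most $d+1$ form the set $P+\mathbb CR+z\mathcal S_{d-1}$. By (9), the last summand is orthogonal to both $P$ and $R$. Their least squared norm is therefore $M-|c|^2/M$, which shows that

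$$\bar M_{d+1}\ge\bar M_d\Big(1-\frac{L^2}{(d+1)^2}\Big). \tag{11}$$

Next, $\bar M_d\to1$ as $d\to\infty$. Indeed, with $k=\lfloor d/L\rfloor$, the product $\prod_l\big(1-\frac1k\sum_{j=1}^k(z/z_l)^j\big)$ is admissible. Each factor is bounded by $2$ and lies within $k^{-1/2}$ of $1$ in $L^2$. The product thus lies within $2^Lk^{-1/2}$ of $1$.

Iterating (11) now gives

$$\frac1{\bar M_d}\ge\prod_{k>d}\Big(1-\frac{L^2}{k^2}\Big)=\prod_{j=1}^L\Big(1-\frac L{d+j}\Big)\ge1-\frac{L^2}{d+1},$$

which is (a). ∎

## B THE SHARP UPPER BOUND IN THEOREM 7

We first treat a single edge antenna.

**Proposition 11.** *Suppose that $L\to\infty$, $N/L^2\to\infty$ and $S\ge2N$. Then, uniformly over $h\in\mathcal H_L$,*

$$|h_0|\le\Big(\frac12+o(1)\Big)\frac{L^2}N\|F\|_\Omega.$$

The idea is to apply Jensen's inequality to $p+F$. If $|F|<1$, $|p|=1$, and $F\bar p$ had only negative frequencies, then $\int\log|p+F|$ would vanish, which would give $|p(0)+h_0|\le1$. We show that these conditions hold approximately after smoothing. Let $\Pi$ be the orthogonal projection onto the positive frequencies.

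**Lemma 12.** *Let $0<\epsilon<1$. If $G$ is measurable and $|G|\le1-\epsilon$ on the circle, then*

$$\int\log|1+G|\le\Big|\int G\Big|+\epsilon^{-2}\|\Pi G\|_2\|G\|_2.$$

*Proof.* By replacing $G$ with its Poisson integral at radius $r$ and letting $r\uparrow1$, we may assume that $G$ is smooth. Its harmonic extension is $G=g_0+A+\bar B$, where $g_0=\int G$, $A=\Pi G$, and $A,B$ are analytic and vanish at $0$. This extension is bounded by $1-\epsilon$, and

$$\Delta\log(1+G)=-\frac{4A'\overline{B'}}{(1+G)^2}.$$

Green's formula gives

$$\int\log|1+G|\le\log|1+g_0|+\frac2{\pi\epsilon^2}\iint_{|z|<1}|A'||B'|\log\frac1{|z|}\,dx\,dy.$$

Apply Cauchy–Schwarz and the Littlewood–Paley identity $\frac2\pi\iint|A'|^2\log\frac1{|z|}\,dx\,dy=\|A\|_2^2$, together with the same identity for $B$. Finally, use $\log|1+g_0|\le|g_0|$ and $\|B\|_2\le\|G\|_2$. ∎

*Proof of Proposition 11.* Fix $\epsilon\in(0,\frac12)$. Scale $h$ so that $h_0\ge0$ and $\|F\|_\Omega=1-\epsilon$. By Theorem 6, $\|F\|_2=O(L/\sqrt N)$. Put $J=\lceil\epsilon N\rceil$, and take $p$ from Lemma 5 with $d=N-J$.

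**Step 1: smoothing.** Let $\tau_j=(1-|j|/J)_+$, and let $K(z)=\sum_j\tau_jz^j\ge0$ be the Fejér kernel. Since $S\ge N+J$, there is no aliasing in the identity

$$\tilde F(z):=\sum_{m=0}^{J-1}\tau_mh_mz^m=\mathbb E_w\,K(z/w)F(w).$$

Also $\mathbb E_wK(z/w)=1$. Hence $|\tilde F|\le1-\epsilon$ on the whole circle. Moreover $\tilde F(0)=h_0$ and $\|\tilde F\|_2\le\|F\|_2$.

**Step 2: the nonnegative frequencies of $\tilde F\bar p$ are small.** Put $H(z)=\mathbb E_wK(z/w)F(w)\overline{p(w)}$. For $0\le j<J$ we have $j+d<N$, so the coefficient of $z^j$ in $H$ is $\tau_j\sum_kh_{j+k}\overline{p_k}$. This is zero by (6). Hence $\Pi H=0$. By Cauchy–Schwarz,

$$\big|H(z)-\tilde F(z)\overline{p(z)}\big|^2\le\mathbb E_w\,K(z/w)|p(w)-p(z)|^2.$$

Integrating over $z$ and using Lemma 5(b), we obtain

$$\|\Pi(\tilde F\bar p)\|_2^2\le2\sum_k(1-\tau_k)|p_k|^2\le L/J. \tag{12}$$

Since $\sum_kh_k\overline{p_k}=0$ and $(1-\tau_k)^2\le k/J$, we also have

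$$\Big|\int\tilde F\bar p\Big|=\Big|\sum_k(1-\tau_k)h_k\overline{p_k}\Big|\le\|F\|_2\sqrt{L/(2J)}. \tag{13}$$

**Step 3: removing the modulus of $p$.** Put $\eta=|p|-1$ and $G=\tilde F\bar p/|p|$, defined almost everywhere. Then $|G|=|\tilde F|\le1-\epsilon$ and $G=\tilde F\bar p-\eta G$. By Lemma 5(c), $\|\eta\|_2=O(\sqrt{L/N})$. Together with (12) and (13), this gives

$$\|G\|_2=O\big(L/\sqrt N\big),\qquad\|\Pi G\|_2=O_\epsilon\big(\sqrt{L/N}\big),\qquad\Big|\int G\Big|=O_\epsilon\big(L^{3/2}/N\big).$$

Lemma 12 now yields $\int\log|1+G|\le O_\epsilon(L^{3/2}/N)$.

**Step 4: Jensen's inequality.** We have $|p+\tilde F|=|1+G+\eta|$. Apply $\log|1+w|\le\mathrm{Re}\,w+|w|^2/2$ with $w=\eta/(1+G)$ to get

$$\log|p+\tilde F|\le\log|1+G|+\eta+\frac{|\eta||G|}\epsilon+\frac{\eta^2}{2\epsilon^2}.$$

Here $\int\eta\le0$, because $\|p\|_2=1$. The last two terms have integrals $O_\epsilon(L^{3/2}/N)$. Since $p+\tilde F$ is a polynomial,

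$$\log\big(M^{-1/2}+h_0\big)\le\int\log|p+\tilde F|\le O_\epsilon\big(L^{3/2}/N\big).$$

Using $1-M^{-1/2}\le(M-1)/2$ and Lemma 5(a), we conclude that

$$h_0\le\frac{M-1}2+O_\epsilon\big(L^{3/2}/N\big)\le\frac{(1+o(1))L^2}{2(1-\epsilon)N}.$$

Divide by $\|F\|_\Omega=1-\epsilon$ and let $\epsilon\to0$. ∎

**From one antenna to the block.** Assume the limits in Theorem 7. For $0\le m<n$, put

$$X_m=\max_{z\in\Omega_S}\Big|\sum_{j=m}^{N-1}h_jz^j\Big|.$$

Apply Proposition 11 to the shifted channel of length $N-m=(1-o(1))N$. It gives $|h_m|\le\beta X_m$, with a common $\beta=(\frac12+o(1))L^2/N$. Hence $X_{m+1}\le X_m+|h_m|\le(1+\beta)X_m$, and

$$\mathrm{rss}(h,\mathcal A)\le\frac1n\Big(\sum_{m<n}|h_m|\Big)^2\le nN\beta^2(1+\beta)^{2n}\,\mathrm{rss}(h,\mathcal B).$$

Since $n\beta=O(L^2/q)\to0$, we obtain $\Gamma_L\le(\frac14+o(1))L^4/q$. ∎

## C THE MATCHING CHANNEL IN THEOREM 7

On $\mathcal B$, every polynomial in $m$ of degree less than $L$ is a limit of channels in $\mathcal H_L$. To see this, replace $m$ by $(e^{itm}-1)/(it)$ and let $t\to0$. Since the RSS is continuous in the channel, it suffices to construct such a polynomial.

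**The limiting profile.** Fix $\epsilon\in(0,1)$. Choose a smooth $\chi$ with support in $(0,1)$ such that

$$0\le\chi\le1,\qquad\int_0^1\chi(t)\,dt\ge1-\epsilon,\qquad\int_0^1|\chi'(t)|\,dt=2.$$

Define an even function $\Phi$ on $\mathbb R$ by

$$\Phi(|x|)=\frac1\pi\int_{\mathbb R^2}\chi(|v|^2)e^{2iv\cdot x}\,dv,\qquad x\in\mathbb R^2.$$

Then $\Phi$ is a Schwartz function with frequencies in $(-2,2)$, and $\Phi(0)\ge1-\epsilon$. Put $\psi(u)=\Phi(\sqrt u)$ for $u\ge0$. For $\mathrm{Re}\,s>0$, polar coordinates and the Gaussian integral give

$$\int_0^\infty\psi(u)e^{-su}\,du=\frac1s\int_0^1\chi(t)e^{-t/s}\,dt=\int_0^1\chi'(t)e^{-t/s}\,dt.$$

Letting $s$ approach the imaginary axis shows that the Fourier transform of $\psi$ satisfies $|\hat\psi|\le2$.

**The polynomial.** The function $\sum_{k\in\mathbb Z}\Phi(L(\alpha+\pi k))$ is even and $\pi$-periodic in $\alpha$. By Poisson summation, it contains only the frequencies $2j$ with $|j|<L$. It therefore equals $f(\sin^2\alpha)$ for a polynomial $f$ of degree less than $L$.

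Take $\alpha=\arcsin(\sqrt u/L)$ and use $|\Phi(x)|\le C(1+|x|)^{-4}$. This shows that $f(u/L^2)\to\psi(u)$ locally uniformly, and that $|f(u/L^2)|\le C'(1+u)^{-2}$ on $[0,L^2]$.

Set $h_m=f(m/N)$ and $\delta=L^2/N\to0$. Let $\psi_L(u)=h_{\lfloor u/\delta\rfloor}$ on $[0,L^2)$, and let $\psi_L=0$ elsewhere. By dominated convergence, $\psi_L\to\psi$ in both $L^1$ and $L^2$.

**The fine codebook.** For $|\varphi|\le\pi$,

$$\hat\psi_L(\varphi/\delta)=\delta F(e^{-i\varphi})\,\frac{1-e^{-i\varphi}}{i\varphi}.$$

If $|\varphi|\le\sqrt\delta$, the last factor is $1+o(1)$, and the left side has modulus at most $2+o(1)$. If $|\varphi|>\sqrt\delta$, the last factor has modulus at least $2/\pi$, and the left side tends to zero uniformly, by $L^1$ convergence and the Riemann–Lebesgue lemma. Thus $\delta|F|\le2+o(1)$ on the whole circle, and

$$\mathrm{rss}(h,\mathcal B)\le(4+o(1))\,N/L^4. \tag{14}$$

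**The coarse codebook.** For $0\le m<n$ we have $m\delta\le L^2/q\to0$, so $h_m=\Phi(0)+o(1)$ uniformly. The beam $z=1$ gives $\mathrm{rss}(h,\mathcal A)\ge n(1-\epsilon-o(1))^2$. Dividing by (14) and letting $\epsilon\to0$ proves $\Gamma_L\ge(\frac14-o(1))L^4/q$.

Finally, the same channel has energy

$$\sum_{m\in\mathcal B}|h_m|^2=(1+o(1))\frac N{L^2}\int_0^\infty|\psi(u)|^2\,du.$$

Comparing this with (14) shows that the order $L^2$ in Theorem 6 is optimal. ∎
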